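# FedOAED Revisited: A Short Proof of Non-Convex Convergence under Limited Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs in Federated Learning (FL) usually follow the randomness of each client one local step at a time. This is how Howlader, Chen, Xie and Liu prove their non-convex guarantee for FedOAED, a variant of FedAvg in which clients refine their parameters with an autoencoder. We give a shorter, self-contained proof. By evaluating all of a round's sample gradients at the server model, we write the round as one minibatch step plus an error controlled by the triangle inequality. One second-moment calculation and one use of the descent inequality then finish the argument. It needs no virtual trajectories, coupling recursion or martingale estimates. Under the original assumptions, our bound implies the original one term by term, removes two of its six terms, and allows a learning rate four times as large.

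## 1 Introduction

The data needed to train a model are often spread over devices that cannot share them. Federated Learning (FL) trains on such data by exchanging model parameters. In FedAvg (McMahan et al., 2017), a server repeatedly selects some clients, lets each run Stochastic Gradient Descent (SGD) locally, and averages the results. An analysis must account for *client drift*, since local iterates move away from the server model, and for *partial participation*, since most clients are absent from any given round.

FedOAED (Howlader et al., 2025) adds a third effect. Between local steps, a client may move its parameters towards a reconstruction produced by an on-device autoencoder. The main theorem of that paper bounds the average squared gradient norm in the presence of all three effects. Its proof builds an unrefined virtual trajectory for every client, couples it to the real trajectory, analyses the virtual process step by step, and transfers the result back.

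To avoid this construction, we compare each round with a single minibatch step that uses *the same samples*, with every gradient taken at the server model. The theorem assumes that each sample loss is smooth, so this comparison holds for each realisation of the samples. Our contributions are as follows:

- We prove the theorem of Howlader et al. from two short lemmas and the descent inequality. A single pathwise estimate covers both drift and refinement, and we never condition on a local iterate.
- We obtain a stronger bound from the same argument. It has no separate local-variance term and holds for $\eta_c\le 1/(2L\tilde K)$ rather than $\eta_c\le 1/(8L\tilde K)$.

The original proof is the only earlier proof of this theorem that we know. The tools we use are classical and are credited in Section 2. Our contribution is to show that they suffice for the full statement, including its constants.

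## 2 Related Work

**Convergence of FedOAED.** The algorithm, the assumptions and the statement of Corollary 5.6 are due to Howlader et al. (2025). So is the bound $\lambda\tau B_w/4$ on one refinement, whose one-line derivation we repeat in Eq. (7). We invoke none of their lemmas. Table 1 compares the two proofs.

**FedAvg under partial participation.** Jhunjhunwala et al. (2022) split the error of FedAvg into stochastic-gradient, participation and drift terms. Wang et al. (2026) treat a general variance condition, using virtual trajectories and a filtration within each round. Neither work needs bounded gradients, and neither covers refinements of the local iterates. Our treatment of client sampling is the classical calculation with inclusion probabilities (Horvitz and Thompson, 1952). Howlader et al. apply such a calculation at every local step, whereas we need it once per round.

**Gradient methods with errors.** Bertsekas and Tsitsiklis (2000) view a pass of the incremental gradient method as a gradient step from its starting point plus an error. This is the idea behind our Lemma A.1. Malinovsky et al. (2022) take the same view of a client's reshuffled pass in FL, and Nichol et al. (2018) expand inner-loop gradients about the initial point in meta-learning. The step with which we compare is minibatch SGD, the standard baseline for local SGD (Woodworth et al., 2020). Our final calculation is a variant of the descent lemma for biased SGD of Ajalloeian and Stich (2020). Our error is random and may be correlated with the noise, so we prove the form we need directly.

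## 3 Preliminaries

There are $N$ clients. Client $i$ has a sample loss $f_i(\mathbf w;\xi)$, where $\mathbf w\in\mathbb R^d$ and $\xi$ is a data point or mini-batch, and a local objective $F_i(\mathbf w)=\mathbb E_\xi f_i(\mathbf w;\xi)$. As in the original analysis, clients have equal weight:

$$
F=\frac1N\sum_{i=1}^N F_i,\qquad F^*=\inf F>-\infty,\qquad \Delta=F(\mathbf w^{(0)})-F^*.
$$

The only result we quote is the descent inequality (Nesterov, 2004, Lemma 1.2.3). If $\nabla F$ is $L$-Lipschitz, then for all $\mathbf u,\mathbf v\in\mathbb R^d$,

$$
F(\mathbf u+\mathbf v)\le F(\mathbf u)+\langle\nabla F(\mathbf u),\mathbf v\rangle+\frac L2\|\mathbf v\|^2. \tag{1}
$$

## 4 FedOAED Algorithm

We describe the variant covered by the original theorem. Each selected client takes $K$ regular SGD steps and attempts $J$ refinements. Every attempt is followed by $R$ recovery steps of SGD, for a total of $\tilde K=K+JR$ steps.

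**Confidence gate and rollback.** Fix a mixing coefficient $\lambda\ge0$ and a threshold $\tau>0$. Let $\theta$ be the current local iterate, $\widehat\theta$ its reconstruction, and $r=\|\widehat\theta-\theta\|/\|\theta\|$. An accepted refinement has $r\le\tau$ and moves the iterate by

$$
\boldsymbol\delta=\lambda\,(1-r/\tau)\,(\widehat\theta-\theta). \tag{2}
$$

A refinement that is skipped or rolled back has $\boldsymbol\delta=\mathbf 0$, and we count the case $\theta=\mathbf 0$ as skipped. Nothing below depends on how $\widehat\theta$ is computed or how rollback is decided.

**Local trajectory and aggregation.** In round $t$, each client $i$ in the selected set $\mathcal S^{(t)}$, of size $M$, starts from $\mathbf w_{i,0}=\mathbf w^{(t)}$. The updates are

$$
\begin{aligned}
\mathbf w_{i,k+1}&=\mathbf w_{i,k}-\eta_c\nabla f_i(\mathbf w_{i,k};\xi_{i,k})+\boldsymbol\delta_{i,k}\qquad(0\le k<\tilde K),\\
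\mathbf w^{(t+1)}&=\frac1M\sum_{i\in\mathcal S^{(t)}}\mathbf w_{i,\tilde K}.
\end{aligned} \tag{3}
$$

Here $\boldsymbol\delta_{i,k}$ is the refinement, if any, that follows step $k$. For each client, at most $J$ of these vectors are non-zero.

## 5 Convergence Analysis

This section states our bound and the original theorem that follows from it. Appendix A contains the complete proofs.

### 5.1 Setting and Assumptions

We keep the sampling model of Howlader et al. The set $\mathcal S^{(t)}$ is a uniformly random $M$-element subset of the clients. Every client has a sample sequence $(\xi_{i,k})_k$ for the round, with each entry drawn from its own distribution, and uses it only if selected. The selected set and the $N$ sequences are mutually independent, and they are drawn independently of all earlier rounds. The four assumptions are also theirs.

**Assumption 5.1 (Lipschitz gradient).** For each $i$, almost surely, $f_i(\cdot\,;\xi)$ is differentiable with $L$-Lipschitz gradient. In particular, $\nabla F$ is $L$-Lipschitz.

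**Assumption 5.2 (Bounded local variance).** For all $i$ and $\mathbf w$, we have $\mathbb E_\xi\nabla f_i(\mathbf w;\xi)=\nabla F_i(\mathbf w)$ and $\mathbb E_\xi\|\nabla f_i(\mathbf w;\xi)-\nabla F_i(\mathbf w)\|^2\le\sigma^2$.

**Assumption 5.3 (Bounded gradients).** For each $i$, almost surely, $\|\nabla f_i(\mathbf w;\xi)\|\le G$ for all $\mathbf w$.

**Assumption 5.4 (Bounded iterates).** Every local iterate, and so every $\theta$ in Eq. (2), has norm at most $B_w$.

We write

$$
h=\eta_c\tilde K,\qquad \varepsilon=\frac{\lambda\tau B_w}{4},\qquad \beta=\frac{LhG}{2}+\frac{(1+Lh)J\varepsilon}{h}.
$$

### 5.2 Main Result

**Theorem 5.5 (Non-convex convergence).** *Let Assumptions 5.1–5.4 hold and let $0<\eta_c\le 1/(2L\tilde K)$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^{(t)})\|^2\le\frac{2\Delta}{hT}+\frac{2LhG^2}{M}+\beta^2. \tag{4}
$$

The first two terms have the usual form for SGD with step size $h$ and variance $G^2/M$. The last is a squared bias, in which $LhG/2$ comes from drift and the remainder of $\beta$ from refinement.

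**Corollary 5.6 (Main theorem of Howlader et al., 2025).** *Let Assumptions 5.1–5.4 hold, let $0<\eta_c\le1/(8L\tilde K)$, and put $\bar\varepsilon=1.14\,J\varepsilon$. Then, for every $T\ge1$,*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^{(t)})\|^2\le{}&\frac{8\Delta}{3\eta_c\tilde KT}+\frac{5\eta_cL\sigma^2}{M}+\frac{18\eta_cL\tilde KG^2}{M}+\frac{\eta_c^2L^2\tilde K^2G^2}{2}\\
&+\frac{11\bar\varepsilon^2}{\eta_c^2\tilde K^2}+\frac{2L\bar\varepsilon^2}{\eta_c\tilde K}.
\end{aligned} \tag{5}
$$

| Task | Howlader et al. (2025) | This paper |
|---|---|---|
| Drift and refinement | Virtual trajectories, a coupling recursion with exponential growth factor, and a separate drift lemma | Triangle inequality on the real trajectory (Lemma A.1) |
| Randomness | A filtration within the round, martingale orthogonality, and conditional sampling variance at every step | One second moment at a fixed point (Lemma A.2) |
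| Descent | Two smoothness expansions, a weighted Young inequality, a three-way split, and an absorption step | One smoothness expansion and a two-way split (Eq. (8)) |

*Table 1: Ingredients of the two proofs.*

**Remark 5.7.** The proof uses only the unbiasedness in Assumption 5.2. It also never uses independence between the samples of one client within a round. Theorem 5.5 therefore applies when a client reuses its mini-batches within a round, or takes them from a fresh uniform shuffle of its data.

## 6 Conclusion and Future Work

A round of FedOAED is a minibatch SGD step whose direction is perturbed by at most $\beta$. The guarantee of Howlader et al. follows from this observation in a few lines, with constants that are no larger.

**Limitations and Future Work.** Like the original theorem, our result concerns plain local SGD, equal client weights and a fixed number of local steps. It relies on sample-wise smoothness and bounded gradients. It limits the harm that refinement can do but does not show a benefit, which would require assumptions about the reconstruction itself.

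## Appendix A: Convergence Analysis for FedOAED

### A.1 Basic Notation

Consider round $t$, and let $\mathbb E_t$ denote expectation given all earlier rounds. Put $\mathbf x=\mathbf w^{(t)}$, $\mathcal S=\mathcal S^{(t)}$ and $\mathbf a=\nabla F(\mathbf x)$. Evaluate the round's sample gradients at $\mathbf x$:

$$
\mathbf z_i=\frac1{\tilde K}\sum_{k<\tilde K}\nabla f_i(\mathbf x;\xi_{i,k}),\qquad \mathbf g=\frac1M\sum_{i\in\mathcal S}\mathbf z_i.
$$

Define the noise $\mathbf n=\mathbf g-\mathbf a$, and define the error $\mathbf e$ by

$$
\mathbf w^{(t+1)}=\mathbf x-h(\mathbf g+\mathbf e)=\mathbf x-h(\mathbf a+\mathbf e+\mathbf n). \tag{6}
$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Error).** *Almost surely, $\|\mathbf e\|\le\beta$.*

*Proof.* Since $r(1-r/\tau)\le\tau/4$, Eq. (2) and Assumption 5.4 show that an accepted refinement satisfies

$$
\|\boldsymbol\delta\|=\lambda\,r(1-r/\tau)\,\|\theta\|\le\varepsilon. \tag{7}
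$$

Hence $\|\mathbf w_{i,k}-\mathbf x\|\le k\eta_cG+J\varepsilon$ for $i\in\mathcal S$, by Eq. (3) and Assumption 5.3. Summing the local updates and applying Assumption 5.1 gives

$$
\begin{aligned}
\|\mathbf w_{i,\tilde K}-\mathbf x+h\mathbf z_i\|
&=\Bigl\|\eta_c\sum_{k<\tilde K}\bigl(\nabla f_i(\mathbf x;\xi_{i,k})-\nabla f_i(\mathbf w_{i,k};\xi_{i,k})\bigr)+\sum_{k<\tilde K}\boldsymbol\delta_{i,k}\Bigr\|\\
&\le\eta_cL\sum_{k<\tilde K}(k\eta_cG+J\varepsilon)+J\varepsilon\\
&\le\tfrac12Lh^2G+(1+Lh)J\varepsilon=h\beta.
\end{aligned}
$$

The average over $i\in\mathcal S$ of the vectors on the left is $-h\mathbf e$. ∎

**Lemma A.2 (Noise).** *We have $\mathbb E_t\mathbf n=\mathbf 0$ and $\mathbb E_t\|\mathbf n\|^2\le G^2/M$.*

*Proof.* Given the earlier rounds, $\mathbf z_1,\dots,\mathbf z_N$ and $\mathcal S$ are independent. Each $\mathbf z_i$ has norm at most $G$ and mean $\mathbf a_i=\nabla F_i(\mathbf x)$, and $\sum_i\mathbf a_i=N\mathbf a$.

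A given client is selected with probability $p=M/N$, so $\mathbb E_t\mathbf g=\mathbf a$. Two given distinct clients are both selected with probability $q=\frac{M(M-1)}{N(N-1)}\le p^2$, where we take $q=0$ if $N=1$. Therefore

$$
\begin{aligned}
M^2\,\mathbb E_t\|\mathbf g\|^2
&=p\sum_i\mathbb E_t\|\mathbf z_i\|^2+q\sum_{i\ne j}\langle\mathbf a_i,\mathbf a_j\rangle\\
&\le MG^2+q\Bigl\|\sum_i\mathbf a_i\Bigr\|^2
\le MG^2+M^2\|\mathbf a\|^2.
\end{aligned}
$$

Thus $\mathbb E_t\|\mathbf n\|^2=\mathbb E_t\|\mathbf g\|^2-\|\mathbf a\|^2\le G^2/M$. ∎

### A.3 Proofs of the Main Results

*Proof of Theorem 5.5.* Apply Eq. (1) to the step in Eq. (6). Using $\|\mathbf u+\mathbf v\|^2\le2\|\mathbf u\|^2+2\|\mathbf v\|^2$ and $Lh\le\frac12$, we obtain

$$
\begin{aligned}
F(\mathbf w^{(t+1)})-F(\mathbf x)
&\le-h\langle\mathbf a,\mathbf a+\mathbf e+\mathbf n\rangle+\frac{Lh^2}{2}\|\mathbf a+\mathbf e+\mathbf n\|^2\\
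&\le-h\langle\mathbf a,\mathbf a+\mathbf e+\mathbf n\rangle+\frac h2\|\mathbf a+\mathbf e\|^2+Lh^2\|\mathbf n\|^2\\
&=-\frac h2\|\mathbf a\|^2+\frac h2\|\mathbf e\|^2-h\langle\mathbf a,\mathbf n\rangle+Lh^2\|\mathbf n\|^2.
\end{aligned} \tag{8}
$$

No term in the last line contains both $\mathbf e$ and $\mathbf n$, so their dependence does not matter. All expectations are finite, because each round moves the model by at most $h(G+\beta)$. Taking expectations and using Lemmas A.1 and A.2 gives

$$
\frac h2\,\mathbb E\|\nabla F(\mathbf w^{(t)})\|^2\le\mathbb EF(\mathbf w^{(t)})-\mathbb EF(\mathbf w^{(t+1)})+\frac{h\beta^2}{2}+\frac{Lh^2G^2}{M}.
$$

Over $0\le t<T$, the differences of $F$ sum to at most $\Delta$. Dividing the summed inequality by $hT/2$ gives Eq. (4). ∎

*Proof of Corollary 5.6.* Now $Lh\le\frac18$, so $(1+Lh)J\varepsilon\le1.125\,J\varepsilon\le\bar\varepsilon$. Hence $\beta^2\le L^2h^2G^2/2+2\bar\varepsilon^2/h^2$, and the right side of Eq. (4) is at most

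$$
\frac{2\Delta}{\eta_c\tilde KT}+\frac{2\eta_cL\tilde KG^2}{M}+\frac{\eta_c^2L^2\tilde K^2G^2}{2}+\frac{2\bar\varepsilon^2}{\eta_c^2\tilde K^2}.
$$

These terms are at most the first, third, fourth and fifth terms of Eq. (5), respectively. The other two terms of Eq. (5) are non-negative. ∎
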